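# Sharp Limits of the Paired Bootstrap Lasso + Partial Ridge Method in High-dimensional Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Li proposed residual and paired bootstrap confidence intervals based on the lasso+partial ridge estimator. They justified the residual version and left the theory of the paired version open. We determine how far their results extend to it. Consider $n$ observations, $p\ge n^3$ predictors and $s\ge n^c$ large coefficients, where $c>0$. Their conditions guarantee sign consistency of the paired bootstrap lasso if and only if $s\log p=O\{\sqrt n(\log\log n)^2/\log n\}$. If $s\log p/\sqrt n\to\infty$, there are designs satisfying their conditions on which the paired intervals miss every large coefficient, with probability tending to one. Changing the selector does not remove this barrier. When the predictors need only have bounded second moments, some rule recovers the set of large coefficients from a paired resample if and only if $s\log p=O(\sqrt n)$. Finally, for independent Gaussian predictors, sufficiently sparse coefficients and $\lim p/n>1$, we find the limiting coverage explicitly. With the recommended ridge penalty, nominal 95% intervals for large coefficients undercover once $\lim p/n$ exceeds approximately 1.512, although selection is consistent.

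*Key words and phrases:* Confidence interval, Irrepresentable condition, Lasso+partial ridge, Lower bound, Model selection consistency, Paired bootstrap.

## 1. Introduction

Resampling is a common way to attach uncertainty to a sparse regression fit. One may resample residuals with the design held fixed, or resample whole observations (Freedman, 1981). The second scheme, the paired bootstrap, needs no preliminary fit. However, it changes the design, and the guarantees for sparse estimators depend on properties of the design.

Building on Liu and Yu (2013), Liu, Xu and Li (2020), hereafter LXL, introduced the lasso+partial ridge (LPR) estimator. It selects predictors by the lasso and then refits all coefficients, with a ridge penalty on the unselected ones. LXL allow many small nonzero coefficients, a setting they call cliff-weak-sparsity. They prove selection consistency and distributional validity for the residual bootstrap. In place of the condition $s\log p=o(\sqrt n)$ of the de-sparsified lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), they require $s^2=o(n)$ and allow $s\log p$ to be nearly of order $n$. Their simulations slightly favor the paired version, pBLPR. For it, they state without proof that selection consistency also holds, and they leave the validity of the intervals open.

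Earlier work addresses selection and estimation separately. Bach (2008) and Camponovo (2015) study the paired bootstrap of the lasso in fixed dimension. Meinshausen and Bühlmann (2010) select variables on half-samples, and Ng and Newton (2022) give sufficient conditions for selection consistency of a randomly weighted lasso. We know of no matching necessary conditions for resampling a fixed high-dimensional design, and of no lower bound covering every selector applied to a resample.

On the estimation side, El Karoui and Purdom (2018) show that the paired bootstrap is conservative for least squares when $p$ is a fraction of $n$. Clarté et al. (2024) derive coordinate-averaged bootstrap biases and variances for ridge-type estimators, and find that the variance can be underestimated. Harris and Breheny (2025) also exhibit undercoverage for ridge regression. Related second moments appear in the analysis of bagged ridge estimators and interpolators (Patil, Du and Kuchibhotla, 2023; Wu and Sun, 2023). The coverage of a percentile interval depends on more than these moments, namely on the conditional law of a single coordinate, including its random center.

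**Our contributions** are as follows. The first three assume the growth conditions of LXL, together with $s\ge n^c$ and $p\ge n^3$.

First, we find exactly when the conditions of LXL guarantee sign consistency of the paired bootstrap lasso. This happens if and only if $s\log p=O\{\sqrt n(\log\log n)^2/\log n\}$.

Second, when $s\log p/\sqrt n\to\infty$, we construct designs on which the residual intervals for the large coefficients are valid, while the paired intervals have limiting coverage zero. In these designs, every irrelevant predictor is orthogonal to every relevant one.

Third, we prove a lower bound for all selection rules. With standardization relaxed to bounded second moments, consistent selection from a paired resample is possible if and only if $s\log p=O(\sqrt n)$. Paired resampling therefore brings back the sparsity scale of the de-sparsified lasso.

Fourth, for independent Gaussian predictors, sufficiently sparse coefficients and $\lim p/n>1$, we obtain the limiting coverage of pBLPR. The formula identifies the unique limiting resample fraction that gives nominal coverage of large and zero coefficients under the recommended penalty.

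Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Framework and definitions

### 2.1. Overview and background

We observe $Y=X\beta^0+\epsilon$, where $X$ is an $n\times p$ matrix with rows $x_i^T$ and columns $X_j$. Throughout, $p\ge n$. The design is deterministic, except in Section 3.4.

Let $S$ index the $s$ large coefficients, and put $\xi=\operatorname{sign}(\beta^0_S)$. We call the predictors in $S$ relevant and the others irrelevant. Partition $C=X^TX/n$ into blocks $C_{11},C_{12},C_{21},C_{22}$ according to $(S,S^c)$. Unmarked norms are Euclidean or operator norms. Let $H=H_n$ be any bound satisfying
$$\max_{i\le n}\|x_{i,S}\|^2\le H,$$
and write
$$\Delta_n=\frac{\log n}{(\log\log n)^2}.$$

### 2.2. The pBLPR method

Draw $n'$ observations with replacement, and let $w_i$ count the draws of observation $i$. The ordinary paired bootstrap has $n'=n$, which we assume unless stated otherwise. The paired bootstrap lasso minimizes
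$$\frac1{2n}\sum_{i=1}^n w_i(y_i-x_i^T\beta)^2+\lambda_1\|\beta\|_1. \tag{2.1}$$
If $\hat S^*$ is its support, the pBLPR estimator $\hat\beta^*$ minimizes
$$\frac1{2n}\sum_{i=1}^n w_i(y_i-x_i^T\beta)^2+\frac{\lambda_2}{2}\sum_{k\notin\hat S^*}\beta_k^2. \tag{2.2}$$
The interval $\mathrm{CI}_j$ joins the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\beta_j^*$, conditional on the data. We fix $\alpha\in(0,1)$ and use exact conditional quantiles. Probabilities include the resampling unless stated otherwise.

Replacing $w_i$ by $1\{w_i>0\}$ in (2.1) gives the *distinct-row lasso*.

**Definition 1.** A version of the lasso is *sign consistent* if, with probability tending to one, its minimizer is unique, has signs $\xi$ on $S$, and vanishes on $S^c$.

**Definition 2.** A *selection rule* is any possibly randomized function of the drawn indices and their observations that returns a subset of $\{1,\dots,p\}$.

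## 3. Theoretical results

### 3.1. Overview

We first restate the conditions of LXL, with their numbering.

1. The errors are i.i.d. sub-Gaussian, with mean zero and variance $\sigma^2>0$.
2. The columns are centered, and $\|X_j\|^2=n$.
3. The smallest eigenvalue of $C_{11}$ is bounded away from zero.
4. $s=O(n^{c_1})$ and $p=O(e^{n^{c_2}})$, where $c_1,c_2>0$ and $c_1+c_2<1$.
5. $\|C_{21}C_{11}^{-1}\xi\|_\infty\le1-\eta$ for a constant $\eta>0$.
6. $\min_{j\in S}|\beta_j^0|\ge M_0n^{(c_3-1)/2}$ and $\|\beta^0_{S^c}\|_\infty\le M_0n^{-(1+c_1)/2}$, where $M_0>0$ and $c_1+c_2<c_3\le1$.
7. $\lambda_1\propto n^{(c_4-1)/2}$, where $c_2<c_4<c_3-c_1$, and $\lambda_2\propto1/n$.
8. $\|C_{11}^{-1}C_{12}\beta^0_{S^c}\|_\infty=O(n^{-1/2})$ and $\|(C_{22}-C_{21}C_{11}^{-1}C_{12})\beta^0_{S^c}\|_\infty=o(\lambda_1)$.
9. $s^2/n\to0$.
10. $H=o(\sqrt n)$ and $\|X_{S^c}\beta^0_{S^c}\|_\infty=O(1)$.
11. Let $C_{\lambda_2}$ be $C$ with $\lambda_2I$ added to $C_{22}$. For the unit vector $u$ of interest, $\sigma^2u^TC_{\lambda_2}^{-1}CC_{\lambda_2}^{-1}u$ has a finite limit $\sigma_1^2$. Also, $(\beta^0_{S^c})^TC_{22}\beta^0_{S^c}=o(1)$, and both $\max_i|u^TC_{\lambda_2}^{-1}x_i|$ and $u^TC_{\lambda_2}^{-1}(0,\beta^0_{S^c})$ are $o(\sqrt n)$.

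Under Conditions 1–10, LXL show that the lasso and the residual bootstrap lasso recover the signs. Under Conditions 1–11, their Theorem 3 shows that $\sqrt n\,u^T(\hat\beta_{\rm LPR}-\beta^0)$ and its residual bootstrap analogue have the same limit, $N(0,\sigma_1^2)$. They note that bounded second moments can replace Condition 2. We use this alternative in the following form.

**Condition 2′.** $\max_j\|X_j\|^2\le2n$.

Our counterexamples are built for any dimensions satisfying the next condition.

**Condition 12.** Conditions 4 and 9 hold, $p\ge n^3$, and $s\ge n^c$ for a constant $c>0$.

### 3.2. The threshold for the paired bootstrap lasso

**Theorem 1.** Assume Conditions 1, 2′ and 3–10, and let $n'/n\to\theta\in(0,\infty)$.

(a) If $\Delta_nHs\log p=o(n)$, the paired bootstrap lasso is sign consistent.

(b) If $Hs\log p=o(n)$, the distinct-row lasso is sign consistent.

The requirement in part (a) cannot be weakened. Slightly beyond it, the intervals fail completely.

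**Theorem 2.** Assume Conditions 1, 7 and 12, and let $2s\le H=o(\sqrt n)$. Put $\beta^0_j=1$ on $S$ and $\beta^0_j=0$ elsewhere. In each case below, there are designs with the stated behavior that satisfy $C_{21}=0$, Conditions 1–10, and Condition 11 with $\sigma_1^2=\sigma^2$ for every coordinate in $S$.

(a) If $\Delta_nHs\log p/n\to\infty$, the probability that some minimizer of (2.1) has the correct signs tends to zero.

(b) If $Hs\log p/n\to\infty$, then, with probability tending to one, every minimizer of (2.1) vanishes on $S$. Moreover, $\max_{j\in S}|\hat\beta_j^*|\to0$ in probability, and
$$\Pr(\beta_j^0\in\mathrm{CI}_j\text{ for at least one }j\in S)\to0.$$

**Remark 1.** By Theorem 3 of LXL, the residual bootstrap interval for each large coefficient has nominal limiting coverage on these same designs.

**Remark 2.** Each irrelevant column in Theorem 2 is a sparse vector orthogonalized against $X_S$. In part (b), the resample misses the whole support of one such vector. What remains of that column reproduces the signal at a much smaller $\ell_1$ cost. In part (a), one support consists of observations drawn at least a constant times $\log n/\log\log n$ times. These multiplicities account for $\Delta_n$.

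### 3.3. A lower bound for every selection rule

LXL point out that other selectors can replace the lasso. None of them can pass the threshold in Theorem 1(b).

**Theorem 3.** Take the assumptions of Theorem 2(b). Fix $\delta>0$ and any selection rule $\hat S^*$ that returns at most $p^{1-\delta}$ indices. There are designs and sets $S$, with $\beta^0$ the indicator of $S$, that satisfy Conditions 1, 2′ and 3–10 and for which
$$\frac{E|\hat S^*\cap S|}{s}\to0.$$
The columns of these designs are centered, and $\max_j\big|\|X_j\|^2/n-1\big|\to0$.

**Remark 3.** Apply Theorem 3 to the support of any estimator with at most $p^{1-\delta}$ nonzero coordinates. By Markov's inequality, its paired percentile interval equals $[0,0]$ for all but a vanishing expected fraction of the large coefficients.

**Corollary 1.** Fix the exponents $c_1,\dots,c_4$ and sequences $s,p$ satisfying Condition 12.

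(a) The paired bootstrap lasso is sign consistent for every model sequence satisfying Conditions 1–10 if and only if
$$s\log p=O\left\{\frac{\sqrt n\,(\log\log n)^2}{\log n}\right\}.$$

(b) There is a selection rule with $\Pr(\hat S^*=S)\to1$ for every model sequence satisfying Conditions 1, 2′ and 3–10 if and only if $s\log p=O(\sqrt n)$.

### 3.4. Limiting coverage when selection succeeds

Consistent selection does not make pBLPR valid. We show this for a coordinate $j$ in the following setting.

**Condition 13.** The entries of $X$ are i.i.d. $N(0,1)$ and independent of $\epsilon$. Conditions 1, 4 and 6, and the part of Condition 7 on $\lambda_1$, hold with $2c_1+c_2<1$. The coefficients outside $S\cup\{j\}$ are zero. The penalty $\lambda_2>0$ is deterministic, and
$$n/p\to\phi\in[0,1),\qquad n\lambda_2/p\to\ell\in[0,\infty],\qquad n'/n\to\theta\in(0,\infty).$$

Let $\pi$ be Poisson with mean $\theta$. For $\ell<\infty$, define $\kappa\in[1-\phi,1]$ and $\psi$ by
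$$\psi(x)=\frac{\kappa x}{\kappa x+\ell},\qquad \kappa=1-\phi E\psi(\pi), \tag{3.1}$$
with $\psi(0)=0$. There is exactly one solution, because $1-\phi E\psi(\pi)$ is continuous and nonincreasing in $\kappa$, with values in $[1-\phi,1]$. Put $\mu_k=E\psi(\pi)^k$ and
$$R=\frac{\mu_2-\mu_1^2}{\mu_1^2(1-\phi\mu_2)}. \tag{3.2}$$
For $\ell=\infty$, put $R=1/\theta$. Let $\Phi$ be the standard normal distribution function, and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4.** Assume Condition 13.

(a) If $j\in S$ or $\beta_j^0=0$, then
$$\Pr(\beta_j^0\in\mathrm{CI}_j)\to2\Phi(z_{\alpha/2}\sqrt R)-1.$$

(b) If $j\notin S$ and $|\beta_j^0|(p+n\lambda_2)/\sqrt n\to\infty$, then $\Pr(\beta_j^0\in\mathrm{CI}_j)\to0$.

**Remark 4.** The recommended penalty $\lambda_2=1/n$ gives $\ell=0$. Then $\mu_1=\mu_2=q=1-e^{-\theta}$, so
$$R=\frac{1-q}{q(1-\phi q)}.$$
For $n'=n$, the intervals in part (a) undercover exactly when $\lim p/n>(e-1)^2/\{e(e-2)\}\approx1.512$. The formula gives these values for nominal 95% intervals.

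| $\lim p/n$ | 1.2 | 1.512 | 2.5 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Limiting coverage (%) | 97.0 | 95.0 | 91.6 | 89.0 | 87.8 | 86.5 |

Solving $R=1$ shows that coverage is nominal exactly when
$$\theta=\log\{1+(1-\phi)^{-1/2}\}.$$
For $p\gg n$, one should therefore draw about $n\log2$ observations. El Karoui and Purdom (2018) proposed a similar adjustment of the weights for least squares with $p<n$.

**Remark 5.** If $p/n\to\infty$ and $n'=n$, coverage in part (a) is nominal only when $\ell=\infty$. Remark 4 covers $\ell=0$. For $0<\ell<\infty$, the function $\psi(x)/\mu_1-x$ has mean zero under the law of $\pi$, and it changes sign once, from positive to negative, at some $x_0>0$. Multiplying it by $\psi(x)/\mu_1+x-2x_0$ and taking expectations gives $\mu_2/\mu_1^2<E\pi^2=2$. Hence $R<1$. No penalty repairs part (b): for $p\ge n^2$, a coefficient equal to $n^{-3/4}$ has limiting coverage zero.

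## 4. Conclusion and future work

The residual bootstrap theory of LXL fails to carry over to the paired bootstrap for two separate reasons. Resampling can destroy the irrepresentable condition, and even the information that identifies $S$; Corollary 1 locates both thresholds. When selection does survive, the partial ridge step has its own coverage error, given by Theorem 4.

The counterexamples use irrelevant predictors with a few large entries, as the conditions of LXL permit. They make no claim about designs with uniformly bounded entries. Theorem 3 uses columns that are only asymptotically standardized, and we have not determined the threshold for arbitrary rules under exact standardization. Theorem 4 does not cover correlated predictors or a cross-validated $\lambda_1$. The simulations of LXL use both, so their reported coverages need not match the table.

## Appendix

Section A1 proves the theorems and the corollary. Section A2 proves the two lemmas they use. We write $\tilde X_j=X_j/\sqrt n$ and $\tilde\epsilon=\epsilon/\sqrt n$.

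## A1. Proofs of theorems

### A1.1. Proof of Theorem 1

We use the primal-dual argument of Zhao and Yu (2006) and Wainwright (2009). Since $\Pr(w_i\ge k)\le(n'/n)^k/k!$, a union bound gives
$$\Pr\left(\max_iw_i>3\log n/\log\log n\right)\to0. \tag{A.1}$$
It therefore suffices to use weights $v_i=\min(w_i,\bar w)$. Take $(\bar w,\Delta)=(3\log n/\log\log n,\Delta_n)$ for part (a), and $(\bar w,\Delta)=(1,1)$ for part (b). Let $V=\operatorname{diag}(v_i)$.

**Lemma 1.** There are a constant $C_0$ and numbers $\mu=\mu_n$, bounded away from zero and infinity, such that, for any fixed Euclidean vectors $\gamma_i$,
$$\Big\|\sum_i(v_i-\mu)\gamma_i\Big\|^2\le C_0\Delta\log p\sum_i\|\gamma_i\|^2$$
with probability at least $1-C_0\sqrt n/p^2$.

Let $A=\tilde X_S$, with rows $a_i^T$. Then $\|a_i\|^2\le H/n$ and $\sum_i\|a_i\|^2\le2s$. For $k\notin S$, write $\tilde X_k=Ag_k+E_k$ with $A^TE_k=0$. We have $\|E_k\|^2\le2$ and $|g_k^T\xi|\le1-\eta$. Also,
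$$Y/\sqrt n=Ab^0+t+\tilde\epsilon,\qquad b^0=\beta_S^0+C_{11}^{-1}C_{12}\beta^0_{S^c},\qquad t=\sum_{k\notin S}\beta_k^0E_k.$$
Here $A^Tt=0$. Conditions 8–10 give
$$\max_k|E_k^Tt|=o(\lambda_1),\qquad \sqrt n\|t\|_\infty\le O(1)+O(\sqrt{Hs/n})=O(1).$$

Put $\delta_n=(\Delta Hs\log p/n)^{1/2}=o(1)$ and $\tau=\log n\sqrt{\log p/n}=o(\lambda_1)$. Apply Lemma 1 with $\gamma_i$ equal to $a_ia_i^T$, $E_{ki}a_i$, $t_ia_i$ and $E_{ki}t_i$. There are at most $2p+2$ applications, and $p\ge n$. Thus, with probability tending to one, uniformly in $k$,
$$\|A^TVA-\mu C_{11}\|_F=O(\delta_n),\qquad \|A^TVE_k\|=O(\delta_n/\sqrt s),$$
$$\|A^TVt\|=O(\sqrt s\,\tau),\qquad |E_k^TVt|=o(\lambda_1).$$
Given the weights, each $E_k^TV\tilde\epsilon$ and each coordinate of $A^TV\tilde\epsilon$ is sub-Gaussian with parameter $O(\log n/\sqrt n)$. All of them are therefore $O(\tau)$, with probability tending to one.

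On these events, $A^TVA$ has a bounded inverse. Hence
$$b=(A^TVA)^{-1}\{A^TV(t+\tilde\epsilon)-\lambda_1\xi\}$$
satisfies $\|b\|=O(\sqrt s\lambda_1)=o(n^{(c_3-1)/2})$. By Conditions 6 and 8, $b^0+b$ has signs $\xi$.

The candidate $(b^0+b,0)$ has residual $r=t+\tilde\epsilon-Ab$, and $A^TVr=\lambda_1\xi$. For $k\notin S$,
$$|\tilde X_k^TVr|\le\lambda_1|g_k^T\xi|+|E_k^TV(t+\tilde\epsilon)|+\|A^TVE_k\|\,\|b\|\le\{1-\eta+o(1)\}\lambda_1.$$
The Karush–Kuhn–Tucker (KKT) conditions hold, strictly outside $S$. Since $A^TVA$ is positive definite, the candidate is the unique minimizer. ∎

### A1.2. The construction for Theorems 2 and 3

**Relevant columns.** Set $N=2\lceil n/(2H)\rceil$, so that $N\sim n/H$, $N=o(n)$ and $N/s\to\infty$. Choose disjoint sets of rows $I_0,I_1,\dots,I_s$, with
$$|I_0|=N,\qquad |I_j|=2\lfloor(n-N)/(2s)\rfloor\sim n/s\quad(j\ge1).$$
Let $f_j$ equal $|I_j|^{-1/2}$ on half of $I_j$, $-|I_j|^{-1/2}$ on the other half, and zero elsewhere. With $\rho^2=1-1/s$, define
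$$\tilde X_j=\rho f_j+s^{-1/2}f_0\quad(1\le j\le s),\qquad \bar X=\frac1s\sum_{j=1}^s\tilde X_j.$$
The $\tilde X_j$ are centered unit vectors, and $C_{11}=\rho^2I+\mathbf1\mathbf1^T/s$. Each nonzero row of $X_S$ has squared norm $n/N$ or $n\rho^2/|I_j|$. Both are at most $H$ for large $n$.

**Patterns.** A *pool* is a subset $P\subseteq I_0$. A *pattern* $J$ consists of $m$ rows of $P$ on which $f_0$ is positive and $m$ on which it is negative. Let $\mathcal J$ be the set of all patterns. The vector
$$h_J=\sqrt{N/(2m)}\,f_01_J$$
is centered and has unit norm. Define $\Gamma=\sqrt{2ms/N}/(1+\rho^2)$. For every $j\le s$,
$$\langle\tilde X_j,h_J\rangle=\sqrt{2m/(Ns)}=\langle\tilde X_j,\Gamma\bar X\rangle. \tag{A.2}$$

We use two pools, both with $m=o(N)$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the number of rows in a fixed set with $w_i\ge k$ has variance at most its mean, as does the number with $w_i=0$.

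**The large pool.** Suppose $\Delta_nHs\log p/n\to\infty$. Take $P=I_0$ and
$$m=\min\left\{\left\lfloor\frac{\log p}{3\log n}\right\rfloor,\left\lceil\frac Ns\right\rceil\right\},\qquad k_0=\left\lfloor\frac{c\log n}{2\log\log n}\right\rfloor.$$
Then $m\ge1$ and $|\mathcal J|\le n^{2m}\le p^{2/3}$. Either $m\ge N/s$ or $m\ge\log p/(6\log n)$, and in both cases $k_0\Gamma\to\infty$.

We have $\Pr(w_i=k_0)\sim e^{-1}/k_0!=n^{-c/2+o(1)}$, whereas $m\le2Nn^{-c}$. Chebyshev's inequality, applied to each half of $I_0$, gives
$$\Pr(\text{some pattern has all its weights at least }k_0)\to1. \tag{A.3}$$

**The small pool.** Suppose $Hs\log p/n\to\infty$, so that $N/s=o\{\min(N,\log p)\}$. Take
$$m=\left\lceil\{(N/s)\min(N,\log p)\}^{1/2}\right\rceil,$$
and let $P$ contain $4m$ rows of each sign. Then $m\to\infty$, $\Gamma\to\infty$, and $|\mathcal J|\le2^{8m}=p^{o(1)}$. Each row is missed with probability tending to $1/e>1/4$. Chebyshev's inequality gives
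$$\Pr(\text{some pattern }J_0\text{ has all its weights zero})\to1. \tag{A.4}$$

**Resampled inner products.** Write $\langle a,b\rangle_*=\sum_iw_ia_ib_i$. Let $f_0'=f_0$ for the large pool, and $f_0'=f_01_{I_0\setminus P}$ for the small pool. For $j\ge1$, put $\omega_j=\|f_j\|_*^2$ and $\zeta_j=\langle f_j,\tilde\epsilon\rangle_*$. Define $\omega_0$ and $\zeta_0$ in the same way from $f_0'$.

Each $\omega_j$ has mean $1-o(1)$, and the sum of their variances is $O(s^2/n+1/N)=o(1)$. Together with (A.1) and the sub-Gaussian tail bound, this yields
$$\max_{0\le j\le s}|\omega_j-1|=o_p(1),\qquad \max_{0\le j\le s}|\zeta_j|=o_p(\lambda_1),\qquad \|\tilde\epsilon\|_*^2=o_p(s). \tag{A.5}$$
The last relation holds because $E\|\tilde\epsilon\|_*^2=\sigma^2$.

Below, we work on an event of probability tending to one on which the event in (A.3) or (A.4) occurs and (A.5) holds with deterministic $o(\cdot)$ terms. The resulting bounds are uniform over coordinates and minimizers.

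### A1.3. Proof of Theorem 2

Define
$$D_J=(\Gamma\bar X-h_J)/\nu,\qquad \nu^2=1-\frac{2m}{N(1+\rho^2)}.$$
By (A.2), $D_J$ is a centered unit vector orthogonal to $X_S$. Let the $p-s$ normalized irrelevant columns cycle through these vectors. Each appears at least $L=\lfloor(p-s)/|\mathcal J|\rfloor\ge1$ times.

Conditions 1–10 now hold, because $C_{21}=0$ and $\beta^0_{S^c}=0$. For a coordinate $j\in S$, the variance in Condition 11 is $\sigma^2(C_{11}^{-1})_{jj}\to\sigma^2$. The row term is at most $\rho^{-2}\sqrt H=o(\sqrt n)$, and the other two terms vanish.

For any coefficient vector $\beta$, put
$$u_0=1-\frac{\Gamma}{\nu s}\sum_{k\notin S}\beta_k,\qquad u_j=u_0-\beta_j\quad(j\in S).$$
Bars denote averages over $S$, and $\|u\|_\infty=\max_{j\in S}|u_j|$. The residual $r=(Y-X\beta)/\sqrt n$ equals $\tilde\epsilon+\sum_{j\in S}u_j\tilde X_j$ plus a vector supported on $P$. That vector is zero if $\beta_{S^c}=0$. Consequently,
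$$G_j:=\langle\tilde X_j,r\rangle_*=\rho\zeta_j+\rho^2\omega_ju_j+s^{-1/2}\langle f_0,r\rangle_*. \tag{A.6}$$

**Part (a).** Use the large pool, and suppose a minimizer of (2.1) has the correct signs. Then $G_j=\lambda_1$ on $S$, and the last term of (A.6) is $s^{-1/2}\zeta_0+\omega_0\bar u$. Hence
$$u_j+\bar u=\lambda_1+o(\lambda_1+\|u\|_\infty).$$
Averaging and substituting back gives $u_j=\{1/2+o(1)\}\lambda_1$.

Choose a pattern $J$ as in (A.3), as a function of the weights only. By (A.1), $\langle h_J,\tilde\epsilon\rangle_*=o_p(\lambda_1)$. Thus
$$\langle h_J,r\rangle_*\ge k_0\bar u\sqrt{2ms/N}-o_p(\lambda_1)=\{1+o_p(1)\}k_0\Gamma\lambda_1.$$
On the other hand, $\langle\Gamma\bar X,r\rangle_*=\Gamma\lambda_1$. Since $k_0\to\infty$ and $k_0\Gamma\to\infty$, we obtain $|\langle D_J,r\rangle_*|>\lambda_1$ outside an event of vanishing probability. This contradicts the KKT conditions.

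**Part (b): the lasso.** Use the small pool, and let $\beta$ minimize (2.1). On the resampled rows, $D_{J_0}=\Gamma\bar X/\nu$. The KKT conditions for $D_{J_0}$, and then for every $D_J$, imply
$$|\bar G|=|\langle\bar X,r\rangle_*|\le\lambda_1/\Gamma,\qquad |\langle h_J,r\rangle_*|\le2\lambda_1.$$
The pool is a union of four disjoint patterns, so
$$|\langle f_01_P,r\rangle_*|\le8\lambda_1\sqrt{2m/N}=o(\lambda_1).$$
Also, $s^{-1/2}\langle f_0',r\rangle_*=s^{-1/2}\zeta_0+\omega_0\bar u$. Therefore (A.6) becomes
$$G_j=u_j+\bar u+o(\lambda_1+\|u\|_\infty).$$
Averaging gives $\bar u=o(\lambda_1+\|u\|_\infty)$. The bound $|G_j|\le\lambda_1$ then gives $\|u\|_\infty=O(\lambda_1)$. Hence
$$G_j=u_j-\bar u+o(\lambda_1)=\bar\beta-\beta_j+o(\lambda_1).$$
If the largest $\beta_j$, $j\in S$, were positive, its KKT equation would give $\lambda_1=G_j\le o(\lambda_1)$. Likewise, the smallest cannot be negative. Thus $\beta_S=0$.

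**Part (b): the refit.** Placing coefficient $s\nu/\Gamma$ on one copy of $D_{J_0}$ reproduces the signal on the resample. The minimum of (2.1) is therefore at most $\|\tilde\epsilon\|_*^2/2+\lambda_1s/\Gamma=o(s)$.

Now let $\beta$ minimize (2.2), and define $r,u_j,G_j$ from it. The lasso solution incurs no penalty in (2.2), so
$$\|r\|_*^2+\lambda_2\sum_{k\notin\hat S^*}\beta_k^2=o(s). \tag{A.7}$$
All coordinates in $S$ are penalized. Stationarity gives $G_j=\lambda_2\beta_j$, and hence
$$\langle D_{J_0},r\rangle_*=\lambda_2\Gamma\bar\beta/\nu.$$
If some copy of $D_{J_0}$ is selected, the left side vanishes, and $\bar\beta=0$. Otherwise, every copy has coefficient $\Gamma\bar\beta/\nu$, and (A.7) gives $\lambda_2L\bar\beta^2=o(s)$. Since $L=p^{1-o(1)}\ge n^2$, we have $\bar\beta=o(1)$ in either case.

The $f_j$ have disjoint supports, so Bessel's inequality and (A.7) give
$$\sum_{j=1}^s(\zeta_j+\rho\omega_ju_j)^2/\omega_j=o(s).$$
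Thus $\min_{j\in S}|u_j|=o(1)$. By (A.6) and $G_j=\lambda_2(u_0-u_j)$, the quantity $(\rho^2\omega_j+\lambda_2)u_j+\rho\zeta_j$ is the same for all $j\in S$. It follows that $\|u\|_\infty=o(1)$. Therefore $\beta_j=\bar\beta+\bar u-u_j=o(1)$, uniformly on $S$.

By Markov's inequality, the conditional probability of $\max_{j\in S}|\hat\beta^*_j|>1/2$ is below $\alpha/2$, with probability tending to one. All intervals for coordinates in $S$ then lie in $[-1/2,1/2]$ and miss the value one. ∎

### A1.4. Proof of Theorem 3

Use the small pool. Let the normalized irrelevant columns cycle through
$$\tilde X_j-h_J/\Gamma,\qquad j\le s,\quad J\in\mathcal J.$$
These vectors are centered, and their norms are $1+O(1/\Gamma)$. By (A.2), they are orthogonal to $\bar X$. Since $\tilde X_SC_{11}^{-1}\mathbf1$ is a multiple of $\bar X$, Condition 5 holds with $\eta=1$. The remaining required conditions hold as before. Each vector appears at least $L=\lfloor(p-s)/(s|\mathcal J|)\rfloor$ times, where $s(L+1)\ge p^{1-o(1)}$.

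Permute the $p$ columns and their coefficients uniformly at random. Let $\mathcal E$ be the event that some pattern is entirely missed and all $\omega_j$ are positive. Then $\Pr(\mathcal E)\to1$. On $\mathcal E$, each relevant column belongs to a class of at least $L+1$ columns that are identical on the resample. These $s$ classes are disjoint.

Condition on the drawn indices, the errors, the permuted resampled design and the rule's randomization. The output of the rule is now fixed, while the position of each relevant column is uniform within its class. Therefore
$$\frac{E|\hat S^*\cap S|}{s}\le\frac{p^{1-\delta}}{s(L+1)}+\Pr(\mathcal E^c)\to0.$$
For each $n$, some deterministic permutation satisfies the same bound. ∎

### A1.5. Proof of Corollary 1

Both sufficiency statements follow from Theorem 1 and $H=o(\sqrt n)$.

For necessity, let $t_n=\Delta s\log p/\sqrt n$, with $\Delta=\Delta_n$ in part (a) and $\Delta=1$ in part (b). If $t_n$ is unbounded, pass to a subsequence on which it diverges, and take $H=\max\{2s,\sqrt{n/t_n}\}$. Then $H=o(\sqrt n)$ and $\Delta Hs\log p/n\ge\sqrt{t_n}\to\infty$.

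Theorem 2(a) gives part (a). For part (b), replace any output of size greater than $s$ by the empty set, which does not affect exact recovery. Then apply Theorem 3 with $\delta=1/2$. ∎

### A1.6. Proof of Theorem 4

**Selection.** With probability tending to one, Gaussian tail bounds give Condition 2′, $C_{11}\succeq I/2$, $H=O(s+\log n)$ and
$$\|C_{21}C_{11}^{-1}\xi\|_\infty=O(\sqrt{s\log p/n}).$$
At most one coefficient outside $S$ is nonzero, and it is $o(n^{-1/2})$, so Conditions 8 and 10 follow. Since $2c_1+c_2<1$, Theorem 1(a) applies conditionally on $X$. For any fixed number of resamples, we may therefore replace $\hat S^*$ by $S$ in (2.2).

**Reduction to a linear statistic.** Put $Z=X_{S^c\setminus\{j\}}$, with $d\sim p$ columns, and $U=X_{S\setminus\{j\}}$. Define
$$K=ZZ^T/d,\qquad \ell_n=n\lambda_2/d,\qquad W=\operatorname{diag}(w_i),$$
$$M=W^{1/2}(W^{1/2}KW^{1/2}+\ell_nI)^{-1}W^{1/2}.$$
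Let $Q=M^{1/2}(I-P_U)M^{1/2}$, where $P_U$ projects onto the column span of $M^{1/2}U$. Then $0\preceq Q\preceq M$, $\operatorname{rank}(M-Q)\le s$ and $QU=0$. Moreover, $Q$ does not involve $X_j$.

Minimizing $2n$ times (2.2) over all coordinates except $j$ leaves
$$\ell_n\{(Y-X_j\beta_j)^TQ(Y-X_j\beta_j)+d\beta_j^21_{\{j\notin S\}}\}.$$
Consequently,
$$\{X_j^TQX_j+d1_{\{j\notin S\}}\}(\hat\beta_j^*-\beta_j^0)=X_j^TQ\epsilon-d\beta_j^01_{\{j\notin S\}}. \tag{A.8}$$
The factor in braces is almost surely positive when more than $s$ distinct rows are drawn. That event has probability tending to one.

The next lemma is a second-moment calculation of the type used for bagged ridge estimators in the work cited in Section 1.

**Lemma 2.** Let $M,M'$ come from either the same resample or two independent resamples. If $\ell<\infty$, then
$$n^{-1}\operatorname{tr}(MM')\to\frac{\mu_*}{\kappa^2(1-\phi\mu_*)}$$
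in probability, with $\mu_*=\mu_2$ or $\mu_1^2$, respectively. If $\ell=\infty$, then $n^{-1}\ell_n^2\operatorname{tr}(MM')$ converges in probability to $\theta+\theta^2$ or $\theta^2$, respectively. In all cases, $(1+\ell_n)\|M\|=O_p(\log n)$.

For a fixed number $B$ of independent resamples, set
$$T_b=\frac{(1+\ell_n)X_j^TQ_b\epsilon}{\sigma\sqrt n},\qquad b=1,\dots,B.$$
Conditional on the other columns, the errors and the weights, this vector is centered Gaussian. Its covariances are
$$\frac{(1+\ell_n)^2\epsilon^TQ_bQ_{b'}\epsilon}{n\sigma^2}=\frac{(1+\ell_n)^2\operatorname{tr}(M_bM_{b'})}{n}+o_p(1).$$
Indeed, given the matrices, the left side has variance $O_p(\log^4n/n)$. Replacing the $Q$ matrices by the $M$ matrices changes its mean by $O_p(s\log^2n/n)$.

By Lemma 2, the variances converge to some $v_1$ and the off-diagonal covariances to some $v_0>0$. Direct substitution gives $(v_1-v_0)/v_0=R>0$. Hence
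$$(T_b)_{b\le B}\Rightarrow\sqrt{v_0}\,(N_0+\sqrt R\,N_b)_{b\le B}, \tag{A.9}$$
where $N_0,N_1,\dots$ are independent standard normal variables.

**Coverage.** Let $F_n$ and $F_n^-$ be the conditional probabilities, given the data, of $\hat\beta_j^*\le\beta_j^0$ and $\hat\beta_j^*<\beta_j^0$. In part (a), (A.8) and (A.9) give
$$EF_n^B=\Pr(T_1\le0,\dots,T_B\le0)+o(1)\to E\{\Phi(-N_0/\sqrt R)^B\}$$
for every $B$. They also give $E(F_n-F_n^-)\to0$. Moments determine distributions on $[0,1]$, so $F_n\Rightarrow\Phi(-N_0/\sqrt R)$.

Coverage holds if $\alpha/2\le F_n<1-\alpha/2$. Conversely, coverage implies $F_n\ge\alpha/2$ and $F_n^-\le1-\alpha/2$. The limiting law is continuous, so the coverage tends to $\Pr(|N_0|\le z_{\alpha/2}\sqrt R)$. This proves part (a).

In part (b), (A.9) gives $X_j^TQ\epsilon=O_p\{\sqrt n/(1+\ell_n)\}=o_p(d|\beta_j^0|)$. By (A.8), $\hat\beta_j^*-\beta_j^0$ has the sign of $-\beta_j^0$, with probability tending to one. By Markov's inequality, both quantiles then lie strictly on the same side of $\beta_j^0$, with probability tending to one. ∎

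## A2. Proofs of lemmas

### A2.1. Proof of Lemma 1

First take the $w_i$ to be independent Poisson variables with mean $n'/n$, and put $\mu=Ev_i$. Then $1-e^{-n'/n}\le\mu\le n'/n$.

We claim that $v_i-\mu$ is sub-Gaussian with variance proxy $O(\Delta)$. This is immediate for $\bar w=1$. Otherwise, for a sufficiently large constant $x_0$ and $x_0\le x\le\bar w$, the Poisson tail bound gives
$$\Pr(v_i\ge x)\le\exp(-x\log x/2)\le\exp\{-x^2\log\bar w/(2\bar w)\}.$$
The probability is zero for $x>\bar w$, and $\bar w/\log\bar w=O(\Delta_n)$. This proves the claim.

For independent centered variables $e_i$ with variance proxy $\varsigma^2$, the inequality of Hsu, Kakade and Zhang (2012) implies
$$\Pr\Big(\Big\|\sum_ie_i\gamma_i\Big\|^2>5\varsigma^2x\sum_i\|\gamma_i\|^2\Big)\le e^{-x},\qquad x\ge1.$$
Take $x=2\log p$. Conditioning on $\sum_iw_i=n'$ produces the multinomial weights. This event has probability at least $1/(e\sqrt{n'})$, so the failure probability is $O(\sqrt n/p^2)$. ∎

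### A2.2. Proof of Lemma 2

The singular values of an $n\times d$ standard Gaussian matrix, with $d\ge n$, lie within $\sqrt n+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t$ to be a small multiple of $\sqrt d$. With probability tending to one, the spectra of $K$ and of all the matrices $K-Z_kZ_k^T/d$ lie in a fixed compact subset of $(0,\infty)$. We work on this event.

On the set $\mathcal I$ of sampled rows, $M$ equals $(K_{\mathcal I\mathcal I}+\ell_nW_{\mathcal I\mathcal I}^{-1})^{-1}$, and it is zero elsewhere. Hence $\|M\|=O(1)$ and $0\preceq\ell_nM\preceq W$. Together with (A.1), this gives the norm bound.

We use the standard Poisson limit for multinomial counts. Their empirical distribution and moments converge in probability to those of $\pi$. For two independent resamples, they converge jointly to those of two independent copies of $\pi$.

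**The case $\ell=\infty$.** We have $\ell_nM=W-WKM$. Hölder's inequality for Schatten norms gives
$$\|WKM\|_F\le\|K\|\Big(\sum_iw_i^4\Big)^{1/2}\Big/\ell_n=o_p(\sqrt n).$$
Thus $n^{-1}\ell_n^2\operatorname{tr}(MM')=n^{-1}\sum_iw_iw_i'+o_p(1)$, as required.

**The case $\ell<\infty$.** For a standard Gaussian vector $g\in\mathbb R^D$ independent of a matrix $A$,
$$|g^TAg-\operatorname{tr}A|\le C_1\|A\|(\sqrt{Dx}+x)$$
except with probability $2e^{-x}$, where $C_1$ is an absolute constant. We use this with $D\in\{n,d\}$ and $x=2\log p=o(n)$. All approximations below are then uniform over rows and columns.

Let $M_{(i)}$ be $M$ with $w_i$ set to zero, and let $k_i$ be column $i$ of $K$. Put $\kappa_i=K_{ii}-k_i^TM_{(i)}k_i$. With $e_i$ the $i$th basis vector, block inversion gives
$$M_{ii}=\frac{w_i}{\ell_n+w_i\kappa_i},\qquad Me_i=M_{ii}(e_i-M_{(i)}k_i). \tag{A.10}$$
If $z_i$ is row $i$ of $Z$, then $k_i=Zz_i/d$, and $M_{(i)}Z$ is independent of $z_i$. Also, $M-M_{(i)}$ has rank at most one and bounded norm. The quadratic-form bound gives
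$$\kappa_i=\hat\kappa+o_p(1),\qquad \hat\kappa=1-d^{-1}\operatorname{tr}(KM).$$
By (A.10), $(KM)_{ii}=\kappa_iM_{ii}$, so
$$\hat\kappa=1-\frac1d\sum_i\frac{w_i\kappa_i}{\ell_n+w_i\kappa_i}\in[1-n/d,1].$$
The summands are uniformly Lipschitz in $(\kappa_i,\ell_n)$ when $\kappa_i$ is bounded away from zero. Thus $\hat\kappa$ solves (3.1) up to $o_p(1)$, and monotonicity gives $\hat\kappa\to\kappa$. It follows that
$$M_{ii}=\psi(w_i)/\kappa+o_p(1),\qquad 1+d^{-1}\operatorname{tr}M\to1+\phi\mu_1/\kappa=1/\kappa. \tag{A.11}$$

Equation (A.10) also gives
$$(MM')_{ii}=M_{ii}M'_{ii}\{1+k_i^TM_{(i)}M'_{(i)}k_i\}.$$
Write $T=n^{-1}\operatorname{tr}(MM')$. Applying the quadratic-form bound and averaging over $i$ yields
$$T=\frac{\mu_*}{\kappa^2}\{1+d^{-1}\operatorname{tr}(MM'K)\}+o_p(1). \tag{A.12}$$

Finally, let $M^{[k]}$ be $M$ with $K$ replaced by $K-Z_kZ_k^T/d$. It is independent of $Z_k$, and it differs from $M$ by a matrix of rank at most one and bounded norm. The Sherman–Morrison formula gives
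$$MZ_k=\frac{M^{[k]}Z_k}{1+Z_k^TM^{[k]}Z_k/d}.$$
By (A.11), the denominator tends to $1/\kappa$. Therefore
$$d^{-1}\operatorname{tr}(MM'K)=d^{-2}\sum_kZ_k^TMM'Z_k=\phi\kappa^2T+o_p(1).$$
Substituting into (A.12) and using $\phi\mu_*<1$ proves the lemma. ∎

## References

Bach, F. (2008). Bolasso: model consistent lasso estimation through the bootstrap. *Proceedings of ICML*.

Camponovo, L. (2015). On the validity of the pairs bootstrap for lasso estimators. *Biometrika* **102**.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**.

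Freedman, D. A. (1981). Bootstrapping regression models. *Ann. Statist.* **9**.

Harris, L. and Breheny, P. (2025). A new perspective on high dimensional confidence intervals. arXiv:2508.03504.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**.

Liu, H., Xu, X. and Li, J. J. (2020). A bootstrap lasso + partial ridge method to construct confidence intervals for parameters in high-dimensional sparse linear models. *Statist. Sinica* **30**. arXiv:1706.02150.

Liu, H. and Yu, B. (2013). Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression. *Electron. J. Stat.* **7**.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* **72**.

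Ng, T. L. and Newton, M. A. (2022). Random weighting in LASSO regression. *Electron. J. Stat.* **16**.

Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. *J. Mach. Learn. Res.* **24**.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**.

Wu, M. and Sun, Q. (2023). Ensemble linear interpolators: the role of ensembling. arXiv preprint.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76**.

Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. *J. Mach. Learn. Res.* **7**.
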